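# Quantum Testing of Juntas with Few Irrelevant Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, the number of quantum queries needed to test whether a Boolean function depends on at most $m$ of its $n$ variables, for all $n>m$. When $m$ is large and the distance $\varepsilon$ lies between $2^{-m/4}$ and a small constant, this number is $\tilde\Theta(\min\{(n-m)/\varepsilon,\ \sqrt{m/\varepsilon}\})$. At constant distance, therefore, the quantum speedup is exponential for $n=m+1$, and only about quadratic once $n\ge m+\sqrt m$. Our bounds match up to a constant factor when $n-m$ is constant, and when $n-m\le(\varepsilon m)^{1/2-\gamma}$ for a fixed $\gamma>0$.

**Keywords**

Property testing, juntas, quantum query complexity, compressed oracles, Boolean functions.

## 1 Introduction

A test for a property [RS96, GGR98] has to tell inputs that have the property from inputs that are $\varepsilon$-far from it, using few queries. One of the most studied properties of Boolean functions is that of depending on at most $m$ of the $n$ variables [FKR+04]. Such functions are called *$m$-juntas*, or *$m$-dependent*. Chockler and Gutfreund [CG04] proved that a classical test needs $\Omega(m)$ queries. Their bound holds for every $m<n$, and they single out the case $m=n-1$, in which we ask whether the function ignores some variable. Blais [Bla09] gave a test with $O(m\log m+m/\varepsilon)$ queries, which is optimal for constant $\varepsilon$ and large $n$ [Sağ18]. Thus, at constant distance, the value of $n$ affects the classical complexity by at most a logarithmic factor.

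Quantum tests for juntas were introduced by Atıcı and Servedio [AS07]. Ambainis et al. [ABRW16] gave a test with $O(\sqrt{m/\varepsilon}\log m)$ queries, and Bun, Kothari and Thaler [BKT20] proved a lower bound of $\tilde\Omega(\sqrt m)$. Recently Kayal et al. [KMSS26] improved the lower bound to $\Omega(\sqrt m)$. Bao, Gao and Yao [BGY26] showed that the complexity is $\Theta(\sqrt{m/\varepsilon})$ when $n\ge2m$ and $2^{-m/16}\le\varepsilon\le1/8$. The juntas used in these lower bounds have $\Omega(m)$ irrelevant variables. In contrast, the juntas of [CG04] need only one, and $O(\log m)$ quantum queries distinguish them from random functions [AS07, Observation III.4].

In this paper we ask how many irrelevant variables it takes to make quantum testing hard. Write $d=n-m$. For $d\le m$ and constant $\varepsilon$, adding a parity of new variables to the known hard functions gives a lower bound of $\Omega(\sqrt d)$. This might suggest that the complexity reaches $\sqrt m$ only when $d$ is proportional to $m$. We show that, up to logarithmic factors, it grows *linearly* in $d$, and reaches $\sqrt m$ already at $d=\sqrt m$.

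More precisely, let $Q(n,m,\varepsilon)$ be the quantum query complexity, and let
$$\Phi=\frac d\varepsilon\,\ln\Big(1+\frac{\sqrt{\varepsilon m}}{d}\Big).$$
For large $m$, all $n>m$, and $2^{-m/4}\le\varepsilon\le2^{-15}$, we prove that $Q=O(\Phi)$ and $Q=\Omega(\Phi/\log^2(2+\varepsilon m))$. In the same range of parameters, the logarithmic loss disappears in the following two cases.

- If $d\le(\varepsilon m)^{1/2-\gamma}$ for a fixed $\gamma\in(0,1/2)$, then $Q=\Theta\big(\frac d\varepsilon\log(2+\varepsilon m)\big)$. In particular, amplitude amplification gives no quadratic saving in $1/\varepsilon$ here, and for constant $\varepsilon$ plain Fourier sampling is optimal.
- If $d$ is constant, then $Q=\Theta(\Phi)$. So testing whether a function ignores some variable takes $\Theta\big(\frac1\varepsilon\log(1+\sqrt{\varepsilon n})\big)$ queries.

For $n\ge2m$ the lower bound of [BGY26] is sharper than ours. For $d=1$, the two points $\varepsilon=\Theta(1/n)$ and $\varepsilon=\Theta(1)$ are related to the known lower bounds for surjectivity [BM12] and for Simon's problem [KNP07].

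The main work is in the lower bound. As in [BGY26], our hard functions are parities selected by an address from a random matrix whose columns have hidden densities. We choose the densities by moment matching, in the manner of [WY19] (see also [KMSS26]). The argument of [BGY26] matches all the moments that the algorithm can see, and this is possible only up to roughly $\sqrt{d/\varepsilon}$ queries. To go further, we use a version of Zhandry's compressed oracle [Zha19] that keeps the hidden densities in their posterior distribution. It reduces the quantum problem to two classical estimates. Compressed oracles for non-uniform product distributions appear in [CMSZ19], and a compression that depends on the recorded entries was used for permutations in [Car25]. When there is no hidden parameter, our Lemma 3.1 becomes the Hellinger distance bound of Belovs [Bel19].

## 2 Preliminaries

### 2.1 Definitions and Notations

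A function $f:\{0,1\}^n\to\{0,1\}$ is *$\varepsilon$-far* from a property if it differs from every function with the property on at least $\varepsilon2^n$ inputs. A *quantum query* to $f$ is the unitary map $|x,b\rangle\mapsto|x,b\oplus f(x)\rangle$. An algorithm alternates queries with fixed unitaries and ends with a measurement.

**Definition 2.1** *$Q(n,m,\varepsilon)$ is the least $q$ such that some algorithm with $q$ quantum queries accepts every $m$-dependent function on $n$ variables with probability at least $2/3$, and rejects every function that is $\varepsilon$-far from being $m$-dependent with probability at least $2/3$.*

Adding irrelevant variables to a function does not change its distance from $m$-dependence. Hence $Q$ is non-decreasing in $n$. Throughout, we write
$$d=n-m,\qquad X=\frac{\sqrt{\varepsilon m}}{d},\qquad \Phi=\frac d\varepsilon\ln(1+X).$$

Let $Z$ be a set of variables. Fix the variables outside $Z$ at random, and let $\beta$ be the fraction of ones in the resulting restriction of $f$. The *influence* of $Z$ is
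$$\mathrm{Inf}_f(Z)=\mathbb E[4\beta(1-\beta)]=\sum_{S:\,S\cap Z\ne\emptyset}\hat f(S)^2,$$
where $\hat f(S)$ are the Fourier coefficients of $(-1)^f$. Influence is monotone in $Z$. The influence of a single variable is the probability that flipping it changes the value of $f$.

The distance of $f$ from the functions that ignore $Z$ is $\mathbb E[\min\{\beta,1-\beta\}]$, which lies between $\mathrm{Inf}_f(Z)/4$ and $\mathrm{Inf}_f(Z)/2$. Therefore, if $f$ is $\varepsilon$-far from being $m$-dependent, then every set of $d$ variables has influence at least $2\varepsilon$. Conversely, if every such set has influence at least $4\varepsilon$, then $f$ is $\varepsilon$-far.

We use the Chernoff bound in the following form. A sum of independent $[0,1]$-valued variables with expectation $\mu$ is less than $\mu/2$ with probability at most $e^{-\mu/8}$.

### 2.2 Address variables

Both of our bounds use functions $g(a,y)$ of an *address* $a\in\{0,1\}^\ell$ and *data* $y\in\{0,1\}^u$. To force the address variables to be relevant, we add two variables and define
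$$g^+(z_1,z_2,a,y)=\begin{cases}g(a,y)&\text{if }z_1=0,\\ z_2\oplus a_1\oplus\dots\oplus a_\ell&\text{if }z_1=1.\end{cases}$$
A query to $g^+$ can be simulated by $O(1)$ queries to $g$.

**Lemma 2.2** *If $g$ ignores $d$ data variables, then so does $g^+$. If $\mathrm{Inf}_g(Z)\ge\delta$ for every set $Z$ of $d$ data variables, where $\delta\le1$, then $g^+$ is $\delta/8$-far from every function that ignores $d$ variables.*

**Proof:** The first claim is clear. Each of $z_1,z_2,a_1,\dots,a_\ell$ has influence at least $1/2$ on $g^+$. A set $Z$ of data variables has $\mathrm{Inf}_{g^+}(Z)=\mathrm{Inf}_g(Z)/2$. So every set of $d$ variables has influence at least $\delta/2$ on $g^+$. $\square$

## 3 The lower bound

We begin with a general lemma about random tables with a hidden parameter.

Let $A$ and $\Sigma$ be finite sets. A *source* consists of a distribution $\pi$ on a finite set of parameters $\theta$, and a distribution $\mu_\theta$ on $\Sigma$ for each $\theta$. It generates a table $r\in\Sigma^A$ by drawing $\theta\leftarrow\pi$ and then drawing the entries $r_a\leftarrow\mu_\theta$ independently. We assume that every table has positive probability. A *table query* is a unitary of the form $\sum_a|a\rangle\langle a|\otimes V(a,r_a)$, where the $V(a,\sigma)$ are fixed unitaries on the other registers of the algorithm.

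A *database* $D$ is a partial map from $A$ to $\Sigma$, and $|D|$ is its number of entries. Let $\pi_D$ be the distribution of $\theta$ given that $r$ agrees with $D$. Let $\bar\mu_D=\sum_\theta\pi_D(\theta)\mu_\theta$, which is the conditional distribution of any further entry. The *maximal correlation* at $D$ is the least $\rho\ge0$ such that
$$\sum_\theta\pi_D(\theta)\,\big|\mathbb E_{\mu_\theta}\psi\big|^2\le\rho^2\,\mathbb E_{\bar\mu_D}|\psi|^2\qquad\text{for all }\psi:\Sigma\to\mathbb C\text{ with }\mathbb E_{\bar\mu_D}\psi=0. \tag{1}$$

**Lemma 3.1** *Consider two sources, indexed by $j\in\{0,1\}$, with the same $A$ and $\Sigma$. Suppose that for every database $D$ with $|D|<q$, both sources have maximal correlation at most $\rho$ at $D$, and*
$$\Big\|\sqrt{\bar\mu^0_D}-\sqrt{\bar\mu^1_D}\Big\|_2\le h.$$
*Then for every algorithm that makes $q$ table queries, the acceptance probabilities on the two sources differ by at most $6q(\rho+h)$.*

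**Proof:** For each source we describe two processes that interact with the algorithm. The *real* process simulates the source exactly, and the *ideal* process has no parameter. We show that the real process is close to the ideal one, and then that the two ideal processes are close to each other.

*The real process.* Fix a source. The process holds a register for $\theta$, and for each $a\in A$ a register with basis $\Sigma\cup\{\bot\}$. The basis states of the latter registers are the databases $|D\rangle$, where $\bot$ marks an undefined entry. Let $O$ be the unitary that applies $V(a,D(a))$ when the algorithm's address register holds $a$, with $V(a,\bot)=I$. Put $|\mu_\theta\rangle=\sum_\sigma\sqrt{\mu_\theta(\sigma)}|\sigma\rangle$. Starting from $\sum_\theta\sqrt{\pi(\theta)}|\theta\rangle\bigotimes_a|\mu_\theta\rangle$ and answering queries with $O$ reproduces the behavior of the algorithm on the source.

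Let $S_a$ act on register $a$, controlled on $\theta$, as the reflection that exchanges $|\bot\rangle$ and $|\mu_\theta\rangle$ and fixes their orthogonal complement. These reflections commute with each other and with the algorithm's own operations. Conjugating by their product gives an equivalent process, which we call the real process. It starts in $\sum_\theta\sqrt{\pi(\theta)}|\theta\rangle|\emptyset\rangle$ and answers each query with $SOS$, where $S=\sum_a|a\rangle\langle a|\otimes S_a$.

*The ideal process.* This process holds only a database. Fix $a$. For a database $D$ that is undefined at $a$, and for $\phi:\Sigma\to\mathbb C$, write
$$|D;\phi\rangle=\sum_\sigma\phi(\sigma)\,|D\cup(a,\sigma)\rangle.$$
The *block* of $D$ is the span of $|D\rangle$ and all the vectors $|D;\phi\rangle$. The blocks form an orthogonal decomposition of the space of databases. Let $R_a$ act on the block of $D$ as the reflection that exchanges $|D\rangle$ and $|D;\sqrt{\bar\mu_D}\rangle$ and fixes their orthogonal complement. The ideal process starts in $|\emptyset\rangle$ and answers each query with $ROR$, where $R=\sum_a|a\rangle\langle a|\otimes R_a$.

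Let $\mathcal G$ be the span of the basis states in which the address register holds some $a$ and the database has fewer than $q$ entries outside $a$. Both $R$ and $O$ preserve $\mathcal G$. Each query adds at most one entry to the database, so in the ideal process the state before each of the $q$ queries lies in $\mathcal G$.

*Real versus ideal.* Define an isometry $W$ by
$$W|D\rangle=\sum_\theta\sqrt{\pi_D(\theta)}\,|\theta\rangle|D\rangle.$$
It maps the ideal initial state to the real one. It also commutes with $O$ and with the algorithm's operations. By Bayes' rule,
$$W|D;\phi\rangle=\sum_\theta\sqrt{\pi_D(\theta)}\,|\theta\rangle\,\big|D;\psi\sqrt{\mu_\theta}\big\rangle,\qquad\text{where }\psi=\phi/\sqrt{\bar\mu_D}. \tag{2}$$
Taking $\psi=1$ shows that $S_a$ exchanges $W|D\rangle$ and $W|D;\sqrt{\bar\mu_D}\rangle$. So $S_aW$ and $WR_a$ agree on $|D\rangle$ and on $|D;\sqrt{\bar\mu_D}\rangle$.

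The rest of the block consists of the vectors $|D;\phi\rangle$ with $\phi\perp\sqrt{\bar\mu_D}$, and $R_a$ fixes these. For such $\phi$ we have $\mathbb E_{\bar\mu_D}\psi=0$ and $\mathbb E_{\bar\mu_D}|\psi|^2=\|\phi\|^2$. The inner product of $\sqrt{\mu_\theta}$ with $\psi\sqrt{\mu_\theta}$ is $\mathbb E_{\mu_\theta}\psi$. Hence, if $|D|<q$, then by (2) and (1),
$$\big\|(S_aW-WR_a)|D;\phi\rangle\big\|^2=2\sum_\theta\pi_D(\theta)\,\big|\mathbb E_{\mu_\theta}\psi\big|^2\le2\rho^2\|\phi\|^2.$$

The operator $S_aW-WR_a$ maps different blocks to orthogonal subspaces. It follows that $E=SW-WR$ has norm at most $\sqrt2\rho$ on $\mathcal G$. Since
$$SOSW-WROR=SOE+EOR,$$
each query contributes an error of at most $2\sqrt2\rho$. So the final real state is within $2\sqrt2\,q\rho$ of the image under $W$ of the final ideal state.

*The two ideal processes.* These act on the same space. On the block of $D$, the reflection of source $j$ is $I-v_jv_j^*$, where $v_j=|D\rangle-\big|D;\sqrt{\bar\mu^j_D}\big\rangle$. We have $\|v_j\|=\sqrt2$, and $\|v_0-v_1\|\le h$ when $|D|<q$. So the two operators $R$ differ by at most $2\sqrt2\,h$ on $\mathcal G$, and the two final ideal states are within $4\sqrt2\,qh$ of each other.

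The acceptance probabilities of two unit vectors differ by at most the distance between them. Adding the three errors gives $4\sqrt2\,q(\rho+h)\le6q(\rho+h)$. $\square$

The next lemma is a standard consequence of Chebyshev interpolation. We include the proof for completeness.

**Lemma 3.2** *Let $L$ be an integer, let $0<s\le L$, and let $\tau=s^2/(18L^2)$. There are points $x_0,\dots,x_L\in[\tau,1/2]$ and reals $w_0,\dots,w_L$ such that $\sum_k|w_k|\le e^s$, and $\sum_kw_kF(x_k)=F(0)$ for every polynomial $F$ of degree at most $L$.*

**Proof:** Let $\lambda$ be the affine map with $\lambda(\tau)=1$ and $\lambda(1/2)=-1$. Define $x_0<\dots<x_L$ by $\lambda(x_k)=\cos(k\pi/L)$. Lagrange interpolation gives the required identity with $w_k=\prod_{i\ne k}x_i/(x_i-x_k)$, and this weight has sign $(-1)^k$. The Chebyshev polynomial $T_L$ satisfies $T_L(\lambda(x_k))=(-1)^k$, so $\sum_k|w_k|=T_L(\lambda(0))$.

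Put $\kappa=\sqrt{2\tau}=s/(3L)$ and $\zeta=(1+\kappa)/(1-\kappa)$. Then $\lambda(0)=(\zeta+\zeta^{-1})/2$. Hence $T_L(\lambda(0))=(\zeta^L+\zeta^{-L})/2\le e^{3\kappa L}=e^s$, where we used
$$\frac{1+\kappa}{1-\kappa}\le e^{3\kappa}\qquad\text{for }0\le\kappa\le1/2. \tag{3}$$
$\square$

We now construct the hard distributions. They have a free parameter $s$, which we choose afterwards.

**Lemma 3.3** *Let $m$ be sufficiently large, and let $2^{-m/4}\le\varepsilon\le2^{-15}$. Let the integer $d\ge1$ and the real $s\ge1$ satisfy $de^{2s}\le m/400$, and put $K_s=(1+(\ln d)/s)^2$. Then*
$$Q(m+d,m,\varepsilon)=\Omega\left(\min\left\{\frac{ds}{\varepsilon K_s},\ e^{-s}\sqrt{\frac m{\varepsilon K_s}}\right\}\right).$$

**Proof:** Set
$$\ell=\lfloor m/2\rfloor,\qquad u=m+d-\ell-2,\qquad \eta=32d/u,\qquad L=\lceil2s+\ln d\rceil.$$
Take $\tau$, $x_k$ and $w_k$ from Lemma 3.2, and set $p=32\varepsilon/(\tau d)$. We have $m/3\le u\le m$ and $18K_s\le1/\tau\le162K_s$. Also $K_s\le(1+\ln d)^2\le2d$. Consequently
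$$\eta e^{2s}\le1/4,\qquad p\le1/2,\qquad \eta=\Theta(d/m),\qquad p=\Theta(\varepsilon K_s/d). \tag{4}$$

Consider the following two distributions on $[0,1]$.

1. $\nu_0$ gives mass $\eta w_k$ to each $x_k$ with $w_k>0$, and the remaining mass to the point $1$.
2. $\nu_1$ gives mass $\eta$ to the point $0$, mass $\eta|w_k|$ to each $x_k$ with $w_k<0$, and the remaining mass to the point $1$.

Since $\sum_kw_k=1$, the two distributions give the same mass $1-\alpha$ to the point $1$, and $\alpha\le\eta e^s\le1/4$.

Source $j$ has $A=\{0,1\}^\ell$ and $\Sigma=\{0,1\}^u$, so a table is a Boolean matrix with $2^\ell$ rows and $u$ columns. The source draws $\theta_1,\dots,\theta_u\leftarrow\nu_j$ independently. It then sets each entry of column $i$ to $1$ with probability $p\theta_i$, independently. Every table has positive probability. To a table $r$ we associate the functions
$$g_r(a,y)=\langle r_a,y\rangle\bmod2\qquad\text{and}\qquad f_r=g_r^+.$$
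The function $f_r$ has $m+d$ variables, and a query to it is a table query.

*Source 1 gives juntas.* The expected number of indices $i$ with $\theta_i=0$ is $32d$. By the Chernoff bound there are at least $d$ of them, except with probability $e^{-4}<1/50$. The corresponding columns are zero, so $f_r$ is $m$-dependent.

*Source 0 gives far functions.* For a set $Z$ of data variables, $\mathrm{Inf}_{g_r}(Z)$ is the fraction of rows that have a $1$ in $Z$. Fix $\theta$ and a set $Z$ of size $d$. Every $\theta_i$ is at least $\tau$, so each row has a $1$ in $Z$ with probability at least $1-e^{-32\varepsilon}\ge16\varepsilon$. By the Chernoff and union bounds, all sets of size $d$ have influence at least $8\varepsilon$, except with probability
$$2^u\exp(-2\varepsilon2^\ell)\le2^m\exp(-2^{m/4})<1/50.$$
By Lemma 2.2, $f_r$ is then $\varepsilon$-far from being $m$-dependent.

It follows that the acceptance probabilities of a test on the two sources differ by more than $1/4$. Suppose that the test makes $q\le s/(3p)$ queries. We estimate the two quantities in Lemma 3.1. Fix an arbitrary database $D$ with $t<q$ rows.

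*The posterior.* Given $D$, the parameters $\theta_i$ are still independent, and $\bar\mu^j_D$ is a product distribution. Suppose that column $i$ has $c$ ones in $D$. The posterior distribution of $\theta_i$ is proportional to $\nu_j(x)\Lambda(x)$, where
$$\Lambda(x)=x^c\Big(\frac{1-px}{1-p}\Big)^{t-c}.$$
By (3), the absolute values of the coefficients of $\Lambda$ sum to at most $e^{3pq}\le e^s$. In particular $0\le\Lambda\le e^s$ on $[0,1]$. Since $\Lambda(1)=1$, we have $\mathbb E_{\nu_j}\Lambda\ge1-\alpha\ge1/2$. So the posterior probability that $\theta_i\ne1$ is at most
$$2\alpha e^s\le2\eta e^{2s}\le1/2.$$
Therefore $\theta_i$ has posterior variance at most $2\eta e^{2s}$. Also, the probability that the next row has a $1$ in column $i$, namely
$$p_i^j=p\cdot\frac{\mathbb E_{\nu_j}[x\Lambda]}{\mathbb E_{\nu_j}[\Lambda]},$$
lies in $[p/2,p]$.

*The maximal correlation.* We use the tensorization argument of [Wit75]. Fix $j$ and omit it from the notation. The functions
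$$\chi_T(\sigma)=\prod_{i\in T}\frac{\sigma_i-p_i}{\sqrt{p_i(1-p_i)}},\qquad T\subseteq\{1,\dots,u\},$$
form an orthonormal basis with respect to $\bar\mu_D$. We have $\mathbb E_{\mu_\theta}\chi_T=\prod_{i\in T}\xi_i$, where $\xi_i=(p\theta_i-p_i)/\sqrt{p_i(1-p_i)}$. Under $\pi_D$ the $\xi_i$ are independent and have mean zero, and
$$\mathbb E\,\xi_i^2\le\frac{p^2\cdot2\eta e^{2s}}{p/4}=8p\eta e^{2s}\le1.$$
For $\psi=\sum_{T\ne\emptyset}\psi_T\chi_T$, the left side of (1) equals $\sum_{T\ne\emptyset}|\psi_T|^2\prod_{i\in T}\mathbb E\,\xi_i^2$. So we may take
$$\rho^2=8p\eta e^{2s}.$$

*The next row.* For every polynomial $F$,
$$\mathbb E_{\nu_1}F-\mathbb E_{\nu_0}F=\eta\Big(F(0)-\sum_kw_kF(x_k)\Big).$$
This vanishes for monomials of degree at most $L$. For a monomial of higher degree its absolute value is at most $\eta e^s2^{-L}$, because all $x_k\le1/2$. So for $F=\Lambda$ and for $F=x\Lambda$, its absolute value is at most $\Delta=\eta e^{2s}2^{-L}$.

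In the formula for $p_i^j$, the denominator is at least $1/2$ and the fraction is at most $1$. Hence $|p_i^0-p_i^1|\le4p\Delta$. As both probabilities lie in $[p/2,p]$,
$$\Big(\sqrt{p_i^0}-\sqrt{p_i^1}\Big)^2+\Big(\sqrt{1-p_i^0}-\sqrt{1-p_i^1}\Big)^2\le(p_i^0-p_i^1)^2\Big(\frac1{2p}+\frac12\Big)\le16p\Delta^2.$$
The squared Hellinger distance is subadditive on product distributions, and $4^L\ge de^{2s}$. Therefore
$$\Big\|\sqrt{\bar\mu^0_D}-\sqrt{\bar\mu^1_D}\Big\|_2^2\le16up\Delta^2=512\,d\,p\eta\,e^{4s}4^{-L}\le512\,p\eta e^{2s}.$$

Lemma 3.1 now gives $1/4<160\,q\,e^s\sqrt{p\eta}$. Thus every test makes at least
$$\min\Big\{\frac s{3p},\ \frac{e^{-s}}{640\sqrt{p\eta}}\Big\}$$
queries, and the lemma follows from (4). $\square$

The main theorem follows by choosing $s$.

**Theorem 3.4** *Let $m$ be sufficiently large, let $n>m$, and let $2^{-m/4}\le\varepsilon\le2^{-15}$. Put*
$$d_*=\min\{d,\lceil\sqrt{\varepsilon m}\,\rceil\}\qquad\text{and}\qquad K=\Big(1+\frac{\ln d_*}{\ln(2+X)}\Big)^2.$$
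*Then $Q(n,m,\varepsilon)=\Omega(\Phi/K)$.*

**Proof:** Suppose first that $X\ge e^2$, so that $d_*=d$. Apply Lemma 3.3 with $s=\frac12\ln X$. This is allowed, since $de^{2s}=\sqrt{\varepsilon m}\le m/400$. We have $K_s=\Theta(K)$, and
$$e^{-s}\sqrt{m/\varepsilon}=e^sd/\varepsilon\ge sd/\varepsilon.$$
So $Q=\Omega(sd/(\varepsilon K))=\Omega(\Phi/K)$.

Suppose now that $X<e^2$, so that $d_*=\Omega(\sqrt{\varepsilon m})$. Apply Lemma 3.3 with $s=1$ and with $d_*$ in place of $d$. This is allowed for large $m$, and again $K_s=\Theta(K)$. We get
$$Q(n,m,\varepsilon)\ge Q(m+d_*,m,\varepsilon)=\Omega\big(\sqrt{m/\varepsilon}\,/K\big).$$
Finally, $\Phi\le dX/\varepsilon=\sqrt{m/\varepsilon}$. $\square$

## 4 The upper bound

We use two known tools. The first is *Fourier sampling*: one quantum query produces a set $S$ of variables with probability $\hat f(S)^2$ [BV97]. Such a set contains only relevant variables, and it meets a given set $Z$ with probability $\mathrm{Inf}_f(Z)$. Atıcı and Servedio [AS07] test juntas by taking the union of several samples.

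The second tool is the test of Bao, Gao and Yao [BGY26, Theorem 4.2]. For $k\ge1$ and $0<\delta\le1/8$, it tests $k$-dependence at distance $\delta$ with $O(\sqrt{k/\delta})$ quantum queries. By padding with irrelevant variables, this holds for any number of variables.

Our test uses the first tool to discard most of the variables, and applies the second to those that remain.

**Lemma 4.1** *Let $f$ be $\varepsilon$-far from being $m$-dependent, and let $U$ be the set of variables that appear in none of $T$ independent Fourier samples. Then for every $v\ge d$,*
$$\Pr[|U|\ge v]\le(n/v)\,e^{-\varepsilon T/d}.$$

**Proof:** Take the samples one at a time. Let $Y=|U|$ if $|U|\ge d$, and let $Y=0$ otherwise. When $|U|\ge d$, the set $U$ contains at least $|U|/(2d)$ disjoint sets of size $d$. The next sample meets each of them with probability at least $2\varepsilon$. So each sample multiplies the expectation of $Y$ by at most $1-\varepsilon/d$. Now apply Markov's inequality. $\square$

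With $v=d$, the lemma shows that rejecting when $|U|<d$ is a non-adaptive test with one-sided error and $O\big(\frac d\varepsilon\ln\frac{3n}d\big)$ queries.

**Theorem 4.2** *For all $1\le m<n$ and $0<\varepsilon\le1/8$, we have $Q(n,m,\varepsilon)=O(\Phi)$.*

**Proof:** If $X\le1$, then $\Phi=\Theta(\sqrt{m/\varepsilon})$, and we run the test of [BGY26]. So assume that $X>1$, which implies $n\le2m$. Put $v=d^2/\varepsilon$. The test has two stages.

In the first stage it takes $T=\lceil\frac d\varepsilon\ln(20n/v)\rceil$ Fourier samples. Since $n/v\le2X^2$, we have $T=O(\Phi)$. Let $U$ be the set of variables that were not seen. The test rejects if $|U|<d$, and accepts if $|U|\ge v$.

Otherwise it moves to the second stage. Let $\ell=\lceil\log_2(20v/\varepsilon)\rceil$. Since $1/\varepsilon\le v$, we have $\ell=O(v)$. For each $a\in\{0,1\}^\ell$, the test draws an independent uniform assignment $\omega_a$ to the variables outside $U$. It defines $g(a,y)=f(\omega_a,y)$ for $y\in\{0,1\}^U$. It then runs the test of [BGY26] on $g^+$, with $k=|U|+\ell+2-d$ and $\delta=\varepsilon/8$, amplified to error $1/20$. As $k=O(v)$, this takes $O(\sqrt{v/\varepsilon})=O(d/\varepsilon)=O(\Phi)$ queries.

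Suppose that $f$ is $m$-dependent. Its irrelevant variables all lie in $U$, so the first stage does not reject. By Lemma 2.2 the function $g^+$ is $k$-dependent, so the test accepts with probability at least $19/20$.

Suppose that $f$ is $\varepsilon$-far. By Lemma 4.1 the first stage accepts with probability at most $1/20$. In the second stage, fix $Z\subseteq U$ of size $d$. Then $\mathrm{Inf}_g(Z)$ is the average of $2^\ell$ independent $[0,1]$-valued variables, each with mean $\mathrm{Inf}_f(Z)\ge2\varepsilon$. By the Chernoff and union bounds, all these influences are at least $\varepsilon$, except with probability
$$2^v\exp(-\varepsilon2^\ell/4)\le2^ve^{-5v}<1/20.$$
By Lemma 2.2, $g^+$ is then $\varepsilon/8$-far from being $k$-dependent. The total error is at most $3/20$. $\square$

**Corollary 4.3** *Let $m$ be sufficiently large, let $n>m$, and let $2^{-m/4}\le\varepsilon\le2^{-15}$.*

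1. *$Q(n,m,\varepsilon)$ is within a factor $O(\log^2(2+\varepsilon m))$ of $\min\{d/\varepsilon,\sqrt{m/\varepsilon}\}$.*
2. *If $d\le(\varepsilon m)^{1/2-\gamma}$ for a fixed $\gamma\in(0,1/2)$, then $Q(n,m,\varepsilon)=\Theta\big(\frac d\varepsilon\log(2+\varepsilon m)\big)$.*
3. *If $d=O(1)$, then $Q(n,m,\varepsilon)=\Theta\big(\frac1\varepsilon\log(1+\sqrt{\varepsilon n})\big)$.*

**Proof:** We combine Theorems 3.4 and 4.2. The minimum in item 1 equals $\frac d\varepsilon\min\{1,X\}$, which is within a factor $O(\log(2+\varepsilon m))$ of $\Phi$. Moreover, $K=O(\log^2(2+\varepsilon m))$ always holds. In item 2 we have $\varepsilon m\ge1$ and $(\varepsilon m)^\gamma\le X\le\sqrt{\varepsilon m}$. So $K=O(1)$ and $\ln(1+X)=\Theta(\log(2+\varepsilon m))$. In item 3 we have $d_*=O(1)$, so again $K=O(1)$. $\square$

For constant $\varepsilon$, the bound in item 2 is attained by the test that follows Lemma 4.1. In this range, adaptivity, two-sided error and arbitrary quantum queries save at most a constant factor over Fourier sampling.

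## 5 Concluding Remarks

The classical lower bound of [CG04] needs a single irrelevant variable. We have shown that at constant distance its quantum counterpart needs about $\sqrt m$ of them, and that below this point the cost is proportional to their number, up to logarithmic factors. We have not determined the complexity up to a constant factor in the remaining range, which for constant $\varepsilon$ is roughly $\sqrt m\le d\ll m$. There our bounds differ by a factor of $O(\log^2m)$.

The proof of Lemma 3.3 never has to argue that the rows recorded by the algorithm are typical. Almost every column has the highest density, so a column with many ones only looks more ordinary. A column with no ones becomes suspicious only after about $1/p$ rows. The two classical estimates therefore hold for every small database. Lemma 3.1 may be useful for other testing problems whose hard distributions can be arranged in this way.
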